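# A Nonconvex Mean Value Theorem and First-Order Criteria for (α, ϕ, Q)-Invexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean value theorem is proved in which the derivatives of a vector function are confined to nonconvex sets. Let $f$ be continuously differentiable near an order interval $[a,b]$ of a pointed polyhedral cone. Suppose that, throughout the interval, $f'$ maps each $d$-dimensional face of a base of the cone into a set which is $d$-convex in a homological sense, and that these sets increase with the face. Then, the mean slope of $f$ from $a$ to $b$ lies in the closure of the largest set. When the cone is $R^n_+$ and the largest set is open with smooth boundary, the hypothesis on that set is also necessary: at most $n-1$ principal curvatures may be negative. For products $Q$ of solid convex cones, we obtain conditions on first derivatives alone which imply $(\alpha,\phi,Q)$-invexity and the equivalence of a vector variational inequality with its multi-objective programming problem. On a box, the representation condition holds with an arbitrary base point and a sign-preserving kernel if and only if each minor of the Jacobian has constant sign.

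**Key Words.** Mean value theorems, generalized convex functions, higher convexity, vector variational inequalities, representation condition, multi-objective programming problems.

## 1. Introduction

Invex functions (Refs. 1 and 2) were introduced in order to make first-order optimality conditions sufficient without convexity. Several vector versions followed, among them the representation condition (Ref. 3), the null space condition (Ref. 4), and V-invexity (Ref. 5). Yang (Ref. 6) gathered these classes, together with pseudo-linearity (Ref. 7), into one definition and applied it to vector variational inequalities.

Let $K\subset R^n$ be convex, let $f=(f_1,\dots,f_m)$ be continuously differentiable near $K$, and let $Q\subset R^m$ be a convex cone. The function $f$ is $(\alpha,\phi,Q)$-invex at $a\in K$ if, for each $y\in K$, there are numbers $\alpha_i=\alpha_i(a,y)>0$ and a vector $\phi=\phi(y,a)$ such that

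$$f(y)-f(a)\in\big(\alpha_1\langle f_1'(a),\phi\rangle,\dots,\alpha_m\langle f_m'(a),\phi\rangle\big)+Q. \tag{1}$$

The choice $Q=R^m_+$ gives V-invexity, and $Q=\{0\}$ gives the null space condition. If $Q=\{0\}$ and $a+\phi\in K$, we have the representation condition. When $\operatorname{int}Q\ne\emptyset$, consider the problems

(VP) find $a\in K$ such that $f(y)-f(a)\notin-\operatorname{int}Q$, $\ \forall y\in K$,

(VVI) find $a\in K$ such that $f'(a)(y-a)\notin-\operatorname{int}Q$, $\ \forall y\in K$.

A solution of (VP) is called a weak minimum. The purpose of (1) is to pass from (VVI) to (VP).

The difficulty with (1) is to verify it. The standard characterization of invexity (Ref. 8) says that stationary points are global minima, which is the conclusion that one wants to draw. Kernels are therefore usually built from known structure (see Ref. 9). For scalar pseudo-convexity, there is a test on the derivative alone, namely pseudo-monotonicity (Ref. 10). Tests of that kind rest on the following classical result.

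**Theorem 1.1.** See Ref. 11. If $Y\subset R^m$ is convex and $f'(x)(b-a)\in Y$ for all $x$ on the segment from $a$ to $b$, then $f(b)-f(a)\in Y$.

This theorem is not adequate for (1). Since the $\alpha_i$ vary independently, the increments allowed by (1) form a nonconvex set, whose convex hull is often the whole space. A similar obstacle appears in the Minty vector variational principle, which holds for pseudo-convex functions (Ref. 12) but fails for quasi-convex ones (Ref. 13). We are led to ask for which nonconvex sets a restriction on the derivatives of $f$ passes to its increments.

In this paper, we replace the segment by an order interval of a polyhedral cone, and we show that each additional dimension of the cone permits one more degree of nonconvexity.

(a) Suppose that $f'$ maps each $d$-dimensional face of a base of the cone into a $d$-convex set, and that these sets increase with the face. Then, the mean slope lies in the closure of the largest set (Theorem 3.1).

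(b) If the cone is $R^n_+$ and the largest set is open with smooth boundary, this mean value property holds exactly when at most $n-1$ principal curvatures are negative at each boundary point (Theorem 3.2).

(c) Let $Q$ be a product of solid convex cones, with one multiplier $\alpha_j$ for each factor. If the directional derivatives of $f$ satisfy the analogue of (1) face by face, up to closure, then (VVI) and (VP) are equivalent at $a$. A strict condition at the endpoint gives (1) itself (Theorem 4.1 and Corollary 4.1).

(d) On a box, the representation condition with an arbitrary base point and a sign-preserving kernel is equivalent to the constancy of the signs of the minors of $f'$ (Theorem 5.1).

The closest earlier results known to us are the univalence theorems of Gale and Nikaido (Ref. 14), Inada (Ref. 15), and Olech, Parthasarathy, and Ravindran (Ref. 16). They exclude particular increments under prescribed signs of the principal minors. Local-to-global principles for sign patterns also occur in Chebyshev approximation (Ref. 17) and for generalized polynomial maps (Ref. 18). Our notion of $d$-convexity is a variant of the higher convexity of Gromov (Ref. 19) and Henriques (Ref. 20). To our knowledge, its connection with the mean value theorem is new.

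The paper is organized as follows. Section 2 introduces $d$-convex sets and gives two ways of recognizing them. Section 3 contains the mean value theorem and its converse. Section 4 treats $(\alpha,\phi,Q)$-invexity and (VVI), and Section 5 treats the representation condition.

## 2. Higher Convexity of Sets

We begin with the example which motivates the definition.

**Example 2.1.** Let $T$ be an $m\times n$ matrix. For fixed $p\in R^n$, the set

$$E(p)=\{y\in R^m:\ y_i>\alpha_i(Tp)_i\ \text{for some}\ \alpha_i>0,\ i=1,\dots,m\}$$

is convex. As $p$ ranges over a polytope of dimension $d$, these sets sweep out a set which is usually not convex. For instance, if $m=2$ and $Tp$ runs from $(-1,2)$ to $(2,-1)$, the union is $R^2\setminus(-R^2_+)$. However, the union is always made of a $d$-parameter family of convex sets.

Throughout, $H_q$ denotes singular homology with coefficients in $\mathbb Z_2$, and all chains have these coefficients. A polytope is the convex hull of a finite set. The symbols ri and cl denote relative interior and closure.

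**Definition 2.1.** Let $d\ge0$ be an integer. A set $Y\subset R^m$ is called $d$-convex if

$$H_q(Y,Y\cap\Pi)=0,\qquad \forall q>d,$$

for every polytope $\Pi\subset R^m$, including $\Pi=\emptyset$.

**Remark 2.1.**

(i) By the exact sequence of a pair, $Y$ is $d$-convex if and only if $H_q(Y)=0$ for $q>d$ and $H_q(Y\cap\Pi)\to H_q(Y)$ is injective for $q\ge d$ and all polytopes $\Pi$.

(ii) A convex set is $d$-convex for every $d$. A set is $0$-convex if and only if its path components are convex.

(iii) In Ref. 20, the injectivity in (i) is required for $q=d$, with affine subspaces of dimension $d+1$ in place of $\Pi$.

We shall use Browder's selection principle (Ref. 21). Let $U$ be a metric space, and let $\Gamma(p)$, $p\in U$, be nonempty convex subsets of a Euclidean space such that $\{p:y\in\Gamma(p)\}$ is open for each $y$. Then, $\Gamma$ has a continuous selection. It is obtained from a partition of unity subordinate to these open sets.

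The first criterion is in the spirit of Dowker's theorem on relations (Ref. 22).

**Theorem 2.1.** Let $S$ be homeomorphic to a finite simplicial complex of dimension at most $d$. Let $Y=\bigcup_{p\in S}E(p)$, where each $E(p)\subset R^m$ is convex. Assume that:

(i) $\{p\in S:y\in E(p)\}$ is open for each $y$;

(ii) there is a continuous map $\pi:Y\to S$ with $y\in E(\pi(y))$ for all $y\in Y$.

Then, $Y$ is $d$-convex.

**Proof.** Let $\Pi$ be any convex set. By (i), the set $U=\{p:E(p)\cap\Pi\ne\emptyset\}$ is open, and there is a continuous map $s$ on $U$ with $s(p)\in E(p)\cap\Pi$. For $y\in Y\cap\Pi$, both $y$ and $s(\pi(y))$ lie in the convex set $E(\pi(y))\cap\Pi$. Hence, $s\circ\pi$ is homotopic to the identity of $Y\cap\Pi$, and $\pi$ induces an injection $H_q(Y\cap\Pi)\to H_q(U)$.

Let $q\ge d$. A $q$-cycle of $U$ lies in a subcomplex $S'\subset U$ of some subdivision of $S$. Since $H_{q+1}(S,S')=0$, it bounds in $S'$ whenever it bounds in $S$. Thus, $H_q(U)\to H_q(S)$ is injective, and so is

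$$H_q(Y\cap\Pi)\to H_q(S).$$

This map factors through $H_q(Y)$. Taking $\Pi=R^m$ shows also that $H_q(Y)=0$ for $q>d$. Now apply Remark 2.1(i). □

An open set $Y$ is said to have smooth boundary if it is the interior of a closed $C^\infty$ submanifold with boundary of $R^m$, of dimension $m$. Principal curvatures are signed so that those of a ball are positive. The next proof adapts the Morse-theoretic argument of Ref. 19.

**Theorem 2.2.** Let $Y$ be open with smooth boundary. If at most $d$ principal curvatures are negative at each boundary point, then $Y$ is $d$-convex.

**Proof.** Let $q>d$, and let $\zeta$ be a $q$-chain in $Y$ with $\partial\zeta$ in $Y\cap\Pi$. Choose a smooth convex function $\chi\ge0$ with compact sublevel sets and zero set $\Pi$. For $\Pi\neq\emptyset$, take $\chi=\sum_i\omega(l_i)$, where the affine inequalities $l_i\le0$ define $\Pi$, and $\omega\geq 0$ is smooth, convex, and zero exactly on $(-\infty,0]$. For $\Pi=\emptyset$, take $\chi(y)=1+\|y\|^2$. Fix a number $t_1>0$ larger than the values of $\chi$ on $\zeta$.

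Let $u$ be the signed distance to $\partial Y$, negative in $Y$. Near a compact part of $\partial Y$, the function $u$ is smooth. The eigenvalues of its Hessian are $0$ and $\kappa_i/(1+u\kappa_i)$, where the $\kappa_i$ are the principal curvatures at the nearest boundary point (Ref. 23, Section 14.6). Hence, we can choose $\delta>0$ such that $u<-\delta$ on $\zeta$, and such that $u$ is smooth, with at most $d$ negative Hessian eigenvalues, near

$$\{\chi\le t_1+1\}\cap\{-\delta\le u\le0\}.$$

Let $\beta$ be a smooth, convex, nondecreasing function on $(-\infty,0)$ which vanishes on $(-\infty,-\delta]$ and tends to $+\infty$ at $0$. Put $\psi_0=\chi+\beta(u)$ on $Y$. On $W=Y\cap\{\chi<t_1+1\}$, this function is smooth. Its Hessian,

$$\chi''+\beta'(u)u''+\beta''(u)\nabla u\nabla u^T,$$

has at most $d$ negative eigenvalues. The set $\{\psi_0\le t_1\}$ is a compact subset of $W$, and $\{\psi_0=0\}$ is a compact subset of $Y\cap\Pi$. We may therefore choose $t_0\in(0,t_1)$ so small that every point of $\{\psi_0\le t_0\}$ is joined to its nearest point in $\Pi$ by a segment in $Y$. If $\psi_0$ has no zero, we take this sublevel set to be empty.

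Let

$$\psi(y)=\psi_0(y)+\varepsilon\|y-y_1\|^2,\qquad \|y_1\|\le1.$$

For small $\varepsilon>0$, we have $\psi<t_1$ on $\zeta$ and $\psi<t_0$ on $\partial\zeta$. By Sard's theorem, $y_1$ can be chosen so that $\psi$ is a Morse function on $W$. All its indices are at most $d$. After decreasing $t_0$ and $t_1$ slightly to regular values, Morse theory (Ref. 24, Section 3) gives

$$H_q(\{\psi\le t_1\},\{\psi\le t_0\})=0.$$

So, $\zeta$ differs by a boundary in $Y$ from a chain in $\{\psi\le t_0\}$. The segments chosen above deform that chain into $Y\cap\Pi$ and keep its boundary fixed. Thus, $\zeta$ represents $0$ in $H_q(Y,Y\cap\Pi)$. □

We shall use $d$-convexity in the following form.

**Lemma 2.1.** Let $Y$ be $d$-convex, let $\ell$ be an affine map from a polytope $M$ to $R^m$, and let $G=\ell^{-1}(Y)$. Then, $H_q(G)\to H_q(Y)$ is injective for $q\ge d$. In particular, $H_q(G)=0$ for $q>d$.

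**Proof.** Triangulate $\ell(M)$, lift the vertices to $M$, and extend affinely over each simplex. This gives a continuous right inverse $s$ of $\ell$. The fibers of $\ell$ are convex, so $s\circ\ell$ is homotopic to the identity of $G$. Hence, $H_q(G)$ injects into $H_q(Y\cap\ell(M))$, and Remark 2.1(i) applies. □

## 3. Mean Value Theorem

Let $C\ne\{0\}$ be a pointed polyhedral cone in $R^n$, and let $e$ be a linear functional which is positive on $C\setminus\{0\}$. The polytope

$$\Delta=\{v\in C:e(v)=1\}$$

is a base of $C$. The letter $\Phi$ denotes a nonempty face of $\Delta$, possibly $\Delta$ itself. For $b-a\in C$, the order interval

$$[a,b]=(a+C)\cap(b-C)$$

is compact and convex.

**Definition 3.1.** A family $(Y_\Phi)$ of subsets of $R^m$ is called admissible if each $Y_\Phi$ is $(\dim\Phi)$-convex and $Y_{\Phi'}\subset Y_\Phi$ whenever $\Phi'\subset\Phi$.

**Theorem 3.1.** Let $b-a\in\operatorname{ri}C$, let $f$ be continuously differentiable near $[a,b]$, and let $(Y_\Phi)$ be admissible. If

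$$f'(x)v\in Y_\Phi,\qquad \forall x\in[a,b],\ \forall\Phi,\ \forall v\in\Phi, \tag{2}$$

then

$$\frac{f(b)-f(a)}{e(b-a)}\in\operatorname{cl}Y_\Delta. \tag{3}$$

The idea is to integrate $f'$ along a monotone path from $a$ to $b$, chosen so that the average of the derivatives stays in $Y_\Delta$. The right directions depend on the time which the path spends in each region, and those times depend on the directions. The following coincidence lemma resolves this circularity.

Let $A_1,\dots,A_N$, $N\ge2$, be $m\times n$ matrices. Let $\Lambda$ be the unit simplex of $R^N$, and put

$$M=\Big\{\eta=(\eta_1,\dots,\eta_N)\in C^N:\ \sum_k e(\eta_k)=1\Big\},\qquad D=\Delta\times\Lambda.$$

Define the affine maps $\ell:M\to R^m$ and $r:M\to D$ by

$$\ell(\eta)=\sum_kA_k\eta_k,\qquad r(\eta)=\Big(\sum_k\eta_k,\ \big(e(\eta_1),\dots,e(\eta_N)\big)\Big).$$

**Lemma 3.1.** Let $(Y_\Phi)$ be admissible. Assume that $A_1,\dots,A_N$ belong to a path-connected set of matrices $A$ satisfying $A\Phi\subset Y_\Phi$ for all $\Phi$. Then, for every continuous map $\theta:M\to\operatorname{ri}D$, there is $\eta\in M$ such that

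$$r(\eta)=\theta(\eta),\qquad \ell(\eta)\in Y_\Delta.$$

**Proof.** For a nonempty set $I\subset\{1,\dots,N\}$, let $\Lambda_I$ be the corresponding face of $\Lambda$. Put

$$G(\Phi,I)=\{\eta\in M:\ r(\eta)\in\Phi\times\Lambda_I,\ \ell(\eta)\in Y_\Phi\}.$$

These sets increase with $\Phi$ and $I$. Lemma 2.1 applies to each of them, with $d=\dim\Phi$.

**Step 1.** We construct chains $c(\Phi,I)$ in $G(\Phi,I)$, of dimension $\dim\Phi+|I|-1$, such that

$$\partial c(\Phi,I)=z(\Phi,I):=\sum_{\Phi'}c(\Phi',I)+\sum_{k\in I}c(\Phi,I\setminus\{k\}). \tag{4}$$

Here and below, $\Phi'$ runs over the nonempty facets of $\Phi$. The last sum is omitted if $|I|=1$.

We use induction on $\dim\Phi+|I|$. Each nonempty face of codimension two of $\Phi\times\Lambda_I$ lies in exactly two facets. Hence, $z(\Phi,I)$ is a cycle in $G(\Phi,I)$ once the earlier chains have been constructed. We must show that it bounds there.

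*Case $I=\{k\}$.* Let $t(\Phi)$ be the sum of the top simplices of the barycentric subdivision of $\Phi$, so that $\partial t(\Phi)=\sum t(\Phi')$. Let $c(\Phi,\{k\})$ be its image under the map which places $v$ in position $k$ and $0$ in the other positions. This chain lies in $G(\Phi,\{k\})$, because $A_k\Phi\subset Y_\Phi$.

*Case $I=\{k,l\}$.* Fix one path $A(s)$ from $A_k$ to $A_l$ in the given set of matrices. Applying the prism operator of the homotopy $(s,v)\mapsto A(s)v$ to $t(\Phi)$, we get a chain $h(\Phi)$ in $Y_\Phi$ with

$$\partial h(\Phi)=\ell c(\Phi,\{k\})+\ell c(\Phi,\{l\})+\sum h(\Phi').$$

Together with $c(\Phi,I)$, we construct a chain $g(\Phi)$ in $Y_\Phi$, of dimension $\dim\Phi+2$, such that

$$\partial g(\Phi)=\ell c(\Phi,I)+h(\Phi)+\sum g(\Phi'). \tag{5}$$

Suppose that this has been done for the proper faces of $\Phi$. Summing (5) over the facets gives

$$\partial\Big(h(\Phi)+\sum g(\Phi')\Big)=\ell z(\Phi,I).$$

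So, $\ell z(\Phi,I)$ bounds in $Y_\Phi$. Its dimension is $\dim\Phi$. By Lemma 2.1, $z(\Phi,I)$ bounds a chain $c(\Phi,I)$ in $G(\Phi,I)$. The right side of (5) is now a cycle in $Y_\Phi$ of dimension $\dim\Phi+1$. It bounds, since $Y_\Phi$ is $(\dim\Phi)$-convex. This defines $g(\Phi)$.

*Case $|I|\ge3$.* The cycle $z(\Phi,I)$ has dimension $\dim\Phi+|I|-2>\dim\Phi$. It bounds by Lemma 2.1.

**Step 2.** Let $G$ and $z$ be the set and the cycle corresponding to $\Phi=\Delta$ and $I=\{1,\dots,N\}$. Let $k_0=\dim D\geq 1$. The cycle $z$ lies in $G\cap r^{-1}(\partial D)$, where $\partial D$ is the relative boundary, and it bounds in $G$.

By (4), the assignment $\Phi\times\Lambda_I\mapsto r\,c(\Phi,I)$ is a chain map from the cellular chains of $\partial D$ to its singular chains. It sends each vertex to itself and each face to a chain in that face. Barycentric subdivision has the same properties, and the faces are convex. By the acyclic carrier theorem (Ref. 25, Section 13), the two chain maps are chain homotopic. Hence, $rz$ represents the fundamental class of the sphere $\partial D$, which is nonzero in $H_{k_0-1}(\partial D)$.

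Suppose that $r-\theta$ has no zero on $G$. Let $V$ be the linear space parallel to $D$. Then, $(r-\theta)z$ bounds in $V\setminus\{0\}$. Fix $d_0\in\operatorname{ri}D$. On $G\cap r^{-1}(\partial D)$, the homotopy

$$r-(1-s)\theta-sd_0,\qquad 0\le s\le1,$$

has no zero. So, $(r-d_0)z$ also bounds in $V\setminus\{0\}$. But translation by $-d_0$ is a homotopy equivalence from $\partial D$ to $V\setminus\{0\}$. This is a contradiction. □

**Proof of Theorem 3.1.** Replacing $f(x)$ by $f(\lambda x)/\lambda$, with $\lambda=e(b-a)$, we may assume that $e(b-a)=1$. Then, $w=b-a\in\operatorname{ri}\Delta$. Let $\|v\|\le\nu$ on $\Delta$, and let $\|f'\|\le L$ on $[a,b]$.

Fix $\varepsilon\in(0,1)$. Choose points $x_1,\dots,x_N\in[a,b]$, $N\ge2$, and a Lipschitz partition of unity $\rho_1,\dots,\rho_N$ on $[a,b]$, such that the matrices $A_k=f'(x_k)$ satisfy

$$\|f'(x)-A_k\|\le\varepsilon\qquad\text{whenever }\rho_k(x)>0.$$

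Extend each $\rho_k$ to $R^n$ by composing it with the nearest point projection onto $[a,b]$. By (2), the path-connected set $f'([a,b])$ satisfies the assumption of Lemma 3.1.

For $\eta\in M$, put

$$\xi_k=\eta_k/\max\{e(\eta_k),\varepsilon/N\}\in C.$$

Let $\gamma$ be the solution of

$$\dot\gamma(t)=\sum_k\rho_k(\gamma(t))\,\xi_k,\qquad\gamma(0)=a,$$

and let

$$\tau_k=\int_0^{1-\varepsilon}\rho_k(\gamma(t))\,dt.$$

The numbers $\tau_k\ge0$ depend continuously on $\eta$, and their sum is $1-\varepsilon$. Therefore,

$$\theta(\eta)=\big(w,\ (\tau_1+\varepsilon/N,\dots,\tau_N+\varepsilon/N)\big)$$

defines a continuous map from $M$ to $\operatorname{ri}D$.

Take the point $\eta$ given by Lemma 3.1. Then, $e(\eta_k)=\tau_k+\varepsilon/N$. It follows that

$$\xi_k\in\Delta,\qquad \eta_k=(\tau_k+\varepsilon/N)\xi_k,\qquad \sum_k\eta_k=w.$$

Hence,

$$\gamma(1-\varepsilon)=a+\sum_k\tau_k\xi_k=b-(\varepsilon/N)\sum_k\xi_k\in b-C.$$

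Since $\dot\gamma\in C$, the path stays in $[a,b]$ up to time $1-\varepsilon$. Consequently,

$$\|f(b)-f(\gamma(1-\varepsilon))\|\le L\nu\varepsilon,$$

$$\Big\|f(\gamma(1-\varepsilon))-f(a)-\sum_k\tau_kA_k\xi_k\Big\|\le\nu\varepsilon,$$

$$\Big\|\sum_k\tau_kA_k\xi_k-\ell(\eta)\Big\|\le L\nu\varepsilon.$$

Thus, $f(b)-f(a)$ is within $(2L+1)\nu\varepsilon$ of the point $\ell(\eta)\in Y_\Delta$. Letting $\varepsilon\to0$ gives (3). □

Next, we show that the degree of nonconvexity allowed in Theorem 3.1 is exactly right. We say that $Y$ has the mean value property in $n$ variables if (3) holds whenever $C=R^n_+$, $e(v)=\sum_jv_j$, $Y_\Delta=Y$, and all the hypotheses of Theorem 3.1 are satisfied, except possibly the $(n-1)$-convexity of $Y$ itself.

**Theorem 3.2.** Let $Y\subset R^m$ be open with smooth boundary, and let $n\ge1$. The following statements are equivalent:

(i) $Y$ has the mean value property in $n$ variables;

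(ii) at most $n-1$ principal curvatures are negative at each point of $\partial Y$;

(iii) $Y$ is $(n-1)$-convex.

**Proof.** By Theorems 2.2 and 3.1, we have (ii) ⇒ (iii) ⇒ (i).

Suppose that (ii) fails at $y_0\in\partial Y$, and let $\mathbf n$ be the inner unit normal there. Write $\partial Y$ locally as a graph over its tangent hyperplane. We find an $n$-dimensional subspace $S$ of that hyperplane and numbers $\kappa,\delta>0$ such that

$$y_0+z+h\mathbf n\in Y,\qquad\text{if } z\in S,\ \|z\|\le\delta,\ |h|\le\delta,\ h>-\kappa\|z\|^2, \tag{6}$$

while $y_0+h\mathbf n\notin\operatorname{cl}Y$ for $-\delta\le h<0$.

Choose a unit vector $s\in S$, and let $w=(1/n,\dots,1/n)$. Choose a linear map $B:R^n\to S\cap s^\perp$ whose kernel is spanned by $w$, with $\|Bv\|\le\delta/2$ on $\Delta$. There is $\rho>0$ such that $\|Bv\|\ge\rho$ on all proper faces of $\Delta$. Fix $\sigma>0$ with $\sigma<\rho$, $\sigma\le\delta/2$, and $\kappa\sigma^2\le\delta$. Define

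$$c(t)=y_0+\sigma\cos(2\pi t)\,s+\kappa\sigma^2\big(1/4-\cos^2(2\pi t)\big)\mathbf n,$$

$$f(x)=Bx+\int_0^{e(x)}c(t)\,dt.$$

Take $a=0$ and $b=w$. For $v\in\Delta$, we have $f'(x)v=Bv+c(e(x))$, and this vector lies in $Y$ by (6). For a proper face $\Phi$, let

$$Y_\Phi=B\Phi+\operatorname{co}c([0,1]).$$

These sets are convex, increase with $\Phi$, and satisfy (2). Their points have $\|z\|\ge\rho$ and $h\ge-\kappa\sigma^2>-\kappa\rho^2$. So, they are contained in $Y$ by (6). However,

$$f(b)-f(a)=y_0-(\kappa\sigma^2/4)\mathbf n\notin\operatorname{cl}Y.$$

Hence, (i) fails. □

**Remark 3.1.**

(i) If $C$ is a ray, Theorem 3.1 reduces to Theorem 1.1, up to closure.

(ii) The conditions on the proper faces cannot be omitted. The map

$$F(x)=\big(\exp(2x_1)-x_2^2+3,\ \ 4x_2\exp(2x_1)-x_2^3\big) \tag{7}$$

of Ref. 14 has Jacobian determinant $8\exp(4x_1)+10x_2^2\exp(2x_1)>0$, yet $F(0,-2)=F(0,2)$. Take $a=(0,-2)$, $b=(0,2)$, and any two-dimensional $C$ with $b-a$ in its interior. Then, $F'(x)\Delta$ lies outside a small closed disc about the origin, for all $x\in[a,b]$. The exterior of the disc is $1$-convex, but (3) fails for it.

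(iii) Univalence theorems correspond to one special admissible family. Let $m=n$, let $[a,b]$ be a box, and take $Y_\Phi=\{y:\|y_J\|>c\}$, where $J$ is the set of coordinates not vanishing identically on $\Phi$. This family is admissible by Theorem 2.1, with $S$ the unit sphere of $R^J$ and $E(p)=\{y:p^Ty_J>c\}$. If no principal minor of $f'$ vanishes on $[a,b]$, then (2) holds for some $c>0$, and so $f(b)\ne f(a)$. This contains the $C^1$ case of the Gale–Nikaido theorem. It is given only as an illustration and is not used below.

## 4. Invexity and Vector Variational Inequalities

In this section, $R^m$ is split into blocks, and

$$Q=Q_1\times\dots\times Q_k,$$

where each $Q_j$ is a convex cone with nonempty interior. For $\alpha\in\operatorname{int}R^k_+$, the vector $\alpha\cdot y$ is obtained by multiplying block $j$ of $y$ by $\alpha_j$. These scalings preserve $Q$. A single block gives cone-invexity, and $Q=R^m_+$ with $m$ blocks gives V-invexity.

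Let $C$ and $\Delta$ be as in Section 3, and let $T$ be an $m\times n$ matrix. For each face $\Phi$, define the open cone

$$\Omega_\Phi=\{\alpha\cdot Tp+q:\ p\in\Phi,\ \alpha\in\operatorname{int}R^k_+,\ q\in\operatorname{int}Q\}.$$

**Theorem 4.1.** Let $b-a\in\operatorname{ri}C$, and let $f$ be continuously differentiable near $[a,b]$. Assume that

$$f'(x)v\in\operatorname{cl}\Omega_\Phi,\qquad\forall x\in[a,b],\ \forall\Phi,\ \forall v\in\Phi. \tag{8}$$

Then, $f(b)-f(a)\in\operatorname{cl}\Omega_\Delta$. If, in addition,

$$f'(b)v\in\Omega_\Phi,\qquad\forall\Phi,\ \forall v\in\Phi, \tag{9}$$

then $f(b)-f(a)\in\Omega_\Delta$.

**Proof.** We first show that $(\Omega_\Phi)$ is admissible. It clearly increases with $\Phi$. For $p\in\Phi$, the set

$$E(p)=\{\alpha\cdot Tp+q:\ \alpha\in\operatorname{int}R^k_+,\ q\in\operatorname{int}Q\}$$

is open and convex. Let $T^j$ and $y^j$ denote the blocks of $T$ and $y$. We have $y\in E(p)$ if and only if

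$$T^jp\in\{\beta y^j:\beta>0\}-\operatorname{int}Q_j,\qquad j=1,\dots,k.$$

Hence, $\Gamma(y)=\{p\in\Phi:y\in E(p)\}$ is convex and open in $\Phi$. Since each $E(p)$ is open, the selection principle gives a continuous map $\pi:\Omega_\Phi\to\Phi$ with $\pi(y)\in\Gamma(y)$. By Theorem 2.1, $\Omega_\Phi$ is $(\dim\Phi)$-convex.

Fix $q_0\in\operatorname{int}Q$, and note that

$$\operatorname{cl}\Omega_\Phi+\operatorname{int}Q\subset\Omega_\Phi. \tag{10}$$

By (8) and (10), Theorem 3.1 applies to $f(x)+\varepsilon e(x)q_0$ for every $\varepsilon>0$. Letting $\varepsilon\to0$ proves the first assertion.

Now assume (9). By compactness, there is $\delta\in(0,e(b-a))$ such that

$$f'(x)v-tq_0\in\Omega_\Phi$$

for all $\Phi$, all $v\in\Phi$, all $t\in[0,\delta]$, and all $x\in[a,b]$ with $e(b-x)\le\delta$. Choose a $C^1$ function $\psi$ of one variable such that $0\le\psi'\le\delta$, $\psi=0$ on $(-\infty,e(b)-\delta]$, and $\psi(e(b))>0$. Then, $f(x)-\psi(e(x))q_0$ satisfies (8). By the first assertion,

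$$f(b)-f(a)-\psi(e(b))q_0\in\operatorname{cl}\Omega_\Delta.$$

The second assertion follows from (10). □

**Corollary 4.1.** Let $K$ be convex, let $a\in K$, and let $T=f'(a)$. Assume that, for each $b\in K\setminus\{a\}$, there is a pointed polyhedral cone $C$ such that $b-a\in\operatorname{ri}C$, $[a,b]\subset K$, and (8) holds. Then:

(i) $a$ solves (VVI) if and only if it solves (VP);

(ii) if (9) also holds for each $b$, then $f$ is $(\alpha,\phi,Q)$-invex at $a$, with $\alpha$ constant on each block and $a+\phi(b,a)\in K$.

**Proof.** For $p\in\Delta$ and small $\varepsilon>0$, we have $a+\varepsilon p\in[a,b]\subset K$.

(i) Suppose that $a$ solves (VVI). Then, $Tp\notin-\operatorname{int}Q$ for all $p\in\Delta$. Since the scalings preserve $Q$, the set $\Omega_\Delta$ does not meet the open set $-\operatorname{int}Q$, and neither does its closure. Theorem 4.1 gives $f(b)-f(a)\notin-\operatorname{int}Q$. The converse follows by differentiating along segments.

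(ii) By Theorem 4.1, $f(b)-f(a)\in\alpha\cdot Tp+Q$ for some $\alpha$ and some $p\in\Delta$. Take $\phi(b,a)=\varepsilon p$ and replace $\alpha$ by $\alpha/\varepsilon$. Put $\phi(a,a)=0$. □

On a box, there is a natural choice of $C$. For real vectors $v$ and $v'$, write $v\preceq v'$ if every nonzero entry of $v$ has the sign of the corresponding entry of $v'$. If $K$ is a box and $a,b\in K$ are distinct, then

$$C=\{v:v\preceq b-a\},\qquad e(v)=\sum_j|v_j|\ \text{ on } C, \tag{11}$$

satisfy $b-a\in\operatorname{ri}C$ and $[a,b]\subset K$. For $Q=R^m_+$, we obtain an exact test.

**Theorem 4.2.** Let $K$ be a box with nonempty interior, let $f$ be continuously differentiable near $K$, and let $T$ be an $m\times n$ matrix. The following statements are equivalent:

(i) for all $x,y\in K$, there is $\phi\preceq y-x$ such that $(T\phi)_i<0$ whenever $f_i(y)<f_i(x)$;

(ii) for all $x\in K$ and $v\in R^n$, there is $\phi\preceq v$ such that $(T\phi)_i<0$ whenever $\langle f_i'(x),v\rangle<0$.

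**Proof.** Take $Q=R^m_+$ with $m$ blocks. Then, $y\in\Omega_\Phi$ if and only if some $p\in\Phi$ has $(Tp)_i<0$ whenever $y_i\le0$. Likewise, $y\in\operatorname{cl}\Omega_\Phi$ if and only if some $p\in\Phi$ has $(Tp)_i<0$ whenever $y_i<0$. So, (ii) implies (8) for each cone (11), and Theorem 4.1 gives (i).

Conversely, assume (i). Given $x$ and $v$, choose an interior point $x'$ so close to $x$ that the strict inequalities $\langle f_i'(x),v\rangle<0$ persist at $x'$. Applying (i) to $x'$ and $x'+tv$, for small $t>0$, gives (ii). □

The requirement that the kernel belong to the same face as $v$ is essential.

**Example 4.1.** Let $K=[-1,1]\times[-2,2]$, and let $F$ be the map (7). Let $B$ map $R^2$ linearly onto the plane $y_1+y_2+y_3=0$, and put

$$f(x)=BF(x)+\varepsilon x_2(1,1,1).$$

For small $\varepsilon>0$, the vector $f'(x)v$ has entries of both signs for all $x\in K$ and $v\ne0$. So, the range of each $f'(a)$ is a plane with a strictly positive normal, and such a plane realizes every sign pattern containing both signs. Thus, every $f'(x)v$ has the form $\alpha\cdot f'(a)\phi$ for some $\alpha>0$ and some unrestricted $\phi\in R^2$. Moreover, every point of $K$ solves (VVI) for $Q=R^3_+$. Nevertheless,

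$$f(0,-2)-f(0,2)=-4\varepsilon(1,1,1).$$

Hence, $(0,2)$ is not a weak minimum, and $f$ is not V-invex there.

## 5. Representation Condition

We now turn to $Q=\{0\}$, where no closure can be allowed in the conclusion. Let $\operatorname{sgn}y$ be the vector of the signs $+$, $-$, $0$ of the entries of $y$. For a matrix $A$ of full column rank, let $\Sigma(A)$ be the set of all vectors $\operatorname{sgn}(Ap)$.

We use two standard facts on oriented matroids (Ref. 26, Chapters 3 and 4). First, the signs of the maximal minors of $A$ determine $\Sigma(A)$. Second, the $\preceq$-maximal elements of $\Sigma(A)$ determine the signs of the maximal minors, up to one common factor $\pm1$.

**Theorem 5.1.** Let $K$ be a box with nonempty interior, and let $f$ be continuously differentiable near $K$. The following statements are equivalent:

(i) each minor of $f'(x)$, of each order, is positive throughout $K$, negative throughout $K$, or zero throughout $K$;

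(ii) for all $a,b,u\in K$, there are $\phi\in R^n$ with $\operatorname{sgn}\phi=\operatorname{sgn}(b-a)$ and $\alpha_1,\dots,\alpha_m>0$ such that

$$f_i(b)-f_i(a)=\alpha_i\langle f_i'(u),\phi\rangle,\qquad i=1,\dots,m.$$

**Proof.** Put $g(x)=(x,f(x))$. Up to fixed signs, the maximal minors of $g'(x)$ are $1$ and the minors of $f'(x)$. Statement (ii) says that $\operatorname{sgn}(g(b)-g(a))\in\Sigma(g'(u))$.

Assume (i). Then, $\Sigma(g'(x))$ does not depend on $x$. Let $A=g'(u)$, let $a\ne b$, and use the cone (11). For each face $\Phi$, put

$$\Sigma_\Phi=\{\operatorname{sgn}(Ap):p\in\Phi\}.$$

The first $n$ entries of $g'(x)v$ are those of $v$. Hence,

$$\operatorname{sgn}(g'(x)v)\in\Sigma_\Phi,\qquad\forall x\in[a,b],\ \forall v\in\Phi. \tag{12}$$

For $s\in\Sigma_\Delta$, define

$$E_s=\operatorname{co}\{g'(x)v:\ x\in[a,b],\ v\in\Delta,\ g'(x)v\preceq s\},$$

and let

$$Y_\Phi=\bigcup_{s\in\Sigma_\Phi}E_s.$$

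These sets are compact and increase with $\Phi$. By (12), they satisfy (2) for the function $g$.

Let $y\in E_s$, with $s\in\Sigma_\Phi$. Then, $y$ is a convex combination of vectors $g'(x)v\preceq s$, each with $v\in\Phi$, and no cancellation occurs in any coordinate. Therefore, $y\in E_{\operatorname{sgn}y}$. By (12), the sign vector of each term equals $\operatorname{sgn}(Ap)$ for some $p\in\Phi$. Taking the same convex combination of these points $p$, we see that

$$\operatorname{sgn}y\in\Sigma_\Phi. \tag{13}$$

We apply Theorem 2.1 with $S=\Phi$ and $E(p)=E_{\operatorname{sgn}(Ap)}$. For $y\in Y_\Phi$, we have $y\in E(p)$ if and only if $y\preceq Ap$, which is an open condition on $p$. For each $s\in\Sigma_\Phi$, choose $p_s\in\Phi$ with $\operatorname{sgn}(Ap_s)=s$. Define

$$\omega_s(y)=\prod_{i:\,s_i\ne0}\max\{s_iy_i,0\},\qquad 
\pi(y)=\frac{\sum_{s\in\Sigma_\Phi}\omega_s(y)\,p_s}{\sum_{s\in\Sigma_\Phi}\omega_s(y)}.$$

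The weight $\omega_s(y)$ is positive exactly when $s\preceq y$. By (13), the sums include $s=\operatorname{sgn}y$. So, $\pi$ is continuous on $Y_\Phi$, and $\operatorname{sgn}(A\pi(y))=\operatorname{sgn}y$. Thus, $(Y_\Phi)$ is admissible.

By Theorem 3.1, a positive multiple of $g(b)-g(a)$ belongs to the closed set $Y_\Delta$. Now, (13) gives (ii). The case $a=b$ is trivial.

Conversely, assume (ii). If $f_i'(u)=0$ at one point $u$, then $f_i$ is constant on $K$. Hence, each component of $g$ either is constant or has a nowhere vanishing derivative on $K$. For every $x\in K$, the maximal elements of $\Sigma(g'(x))$ are therefore those which are nonzero in all the nonconstant components.

Let $s=\operatorname{sgn}(g'(x)v)$ be such an element. For an interior point $x'$ close to $x$ and small $t>0$, we have

$$\operatorname{sgn}\big(g(x'+tv)-g(x')\big)=s.$$

By (ii), $s\in\Sigma(g'(u))$ for every $u\in K$. So, the maximal elements of $\Sigma(g'(x))$ do not depend on $x$. The signs of the maximal minors of $g'(x)$ are then constant up to a common factor. That factor is $+1$, because one of these minors equals $1$. This proves (i). □

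**Corollary 5.1.** Assume statement (i) of Theorem 5.1. Then, $f$ satisfies the representation condition at every point of $K$. Further, let $I_0\neq\emptyset$, $I_1$, $I_2$ be disjoint sets of indices, and consider the problem

$$\text{V-min}\ (f_i(x))_{i\in I_0},\qquad\text{s.t. } x\in K,\quad f_i(x)\le0,\ i\in I_1,\quad f_i(x)=0,\ i\in I_2,$$

with the componentwise order. A feasible point $a$ is a weak minimum if there is no $z\in K$ for which $\langle f_i'(a),z-a\rangle$ is negative for $i\in I_0$, nonpositive for the active $i\in I_1$, and zero for $i\in I_2$.

**Proof.** Take $u=a$ in Theorem 5.1(ii). Since $\operatorname{sgn}\phi=\operatorname{sgn}(b-a)$, we can shrink $\phi$ and enlarge the $\alpha_i$ so that $z=a+\phi\in K$. This is the representation condition. If $b$ is feasible and strictly improves every objective, this point $z$ has the excluded signs. □

**Example 5.1.** Let $c_1,\dots,c_m$ be distinct positive numbers. Let $K$ be a product of $n\ge2$ pairwise disjoint, nondegenerate, compact intervals of positive numbers, and let

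$$f_i(x)=\sum_{j=1}^n\log(c_i+x_j).$$

Every minor of $f'(x)$ is a Cauchy determinant and does not vanish on $K$. So, Corollary 5.1 applies, although each $f_i$ is strictly concave and none is quasi-convex.

## 6. Conclusions

A mean value theorem was established for $C^1$ functions on order intervals of pointed polyhedral cones, in which a $d$-dimensional face of directions may be mapped into any $d$-convex set, provided that these sets increase with the face. For the orthant and open sets with smooth boundary, the hypothesis on the largest set was shown to be necessary and sufficient. The theorem turns the global relation defining $(\alpha,\phi,Q)$-invexity, for products $Q$ of solid cones, into a consequence of conditions on first derivatives. These conditions are sufficient for invexity at a given point, but they are not claimed to be necessary for it. Exact equivalences were obtained on boxes for the stronger properties in Theorems 4.2 and 5.1, which involve all pairs of points.

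Two questions are left open. We have not characterized the mean value property for sets with nonsmooth boundary, and we have not treated cones with infinitely many faces.
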